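# Discretising Degenerate Stochastic Games Using a Quantitative Theorem on Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust and multi-agent reinforcement learning, a continuous-time system is usually replaced by a Markov game with time step $h$. When the actions affect the volatility, existing bounds on the resulting error require a single player, uniformly elliptic noise, or special structure such as a one-dimensional state. We remove these restrictions. For every zero-sum stochastic differential game in $\mathbb R^d$ with bounded Lipschitz data, the discrete value converges at the rate $h^\alpha$, where $\alpha\ge c/d^5$ and $c>0$ is universal. Both players may control the volatility, which may be arbitrarily degenerate. The result covers turn-based and simultaneous play, action repeat, and opponents who react in continuous time. It implies that, in fixed dimension, the value can be learned from polynomially many simulator calls. The proof rests on a version of the Crandall–Ishii lemma in which the test functions touch on balls of polynomial radius.

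## 1. Introduction

Playing against an adversary in continuous time is a recurring task in machine learning. It appears in robust reinforcement learning (Morimoto & Doya, 2005; Pinto et al., 2017; Veeravalli et al., 2026), in learned safety certificates (Bansal & Tomlin, 2021), and whenever self-play (Littman, 1994; Bai & Jin, 2020) is applied to a physical system.

**Reference Game.** Consider a state in $\mathbb R^d$ evolving as

$$
\mathrm dX_t=\mu(X_t,a_t,b_t)\,\mathrm dt+\sigma(X_t,a_t,b_t)\,\mathrm dB_t. \tag{1}
$$

An agent chooses $a_t$ to maximise $\mathbb E[\int_0^T f(X_t,a_t,b_t)\,\mathrm dt+g(X_T)]$, and an opponent chooses $b_t$ to minimise it. We write $V(t,x)$ for the value.

**Markov Games.** Learning algorithms operate in discrete time. They target the solution of a recursion such as

$$
V_h(t,x)=\max_a\min_b\Big\{hf+\mathbb E\,V_h\big(t+h,\;x+h\mu+\sqrt h\,\sigma\xi\big)\Big\}, \tag{2}
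$$

where $\xi$ is standard Gaussian. A guarantee for (2) becomes a guarantee for (1) only once $|V_h-V|$ is bounded. Convergence as $h\to0$ is classical (Fleming & Souganidis, 1989; Barles & Souganidis, 1991), but the proofs use compactness and do not say how small $h$ must be.

**Rates from Convexity or Ellipticity.** With one player, the dynamic programming equation is convex, and rates follow by mollification (Krylov, 1999; Jakobsen et al., 2019). With two players, mollification no longer preserves the equation in either direction. If $\sigma\sigma^\top$ is uniformly positive definite, elliptic regularity can replace convexity. It gives an algebraic rate whose exponent depends on the ellipticity constants (Caffarelli & Souganidis, 2008; Turanova, 2015; Krylov, 2015).

**Degenerate Games.** Many games have neither property. In a mechanical system, for instance, noise enters through the actuators, depends on the actions, and does not act directly on positions. Finding a convergence rate for general degenerate games is a long-standing problem. To our knowledge, rates are available only in special cases (see Appendix B).

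**Separation at a Finite Scale.** To compare two value functions $u$ and $v$, one maximises $u(x)-v(y)-|x-y|^2/\varepsilon$. The *theorem on sums* (Crandall & Ishii, 1990) then replaces this coupled penalty by two separate quadratics, one above $u$ and one below $v$. It gives no control of the neighbourhoods on which they touch. That is harmless for a differential equation, but the recursion (2) sees a neighbourhood of radius $\sqrt h$.

We show that the separation can be carried out with error $\theta$ on balls of radius $\theta^N$, where $N$ depends only on the dimension. The argument does not look for a point at which $u$ or $v$ is nearly quadratic. It removes the coupling gradually, on a nested sequence of ellipsoids.

**Outline and Contributions.** We prove that $|V_h-V|\le Ch^\alpha$ for all games with bounded Lipschitz data. Specifically,

- we state this bound for general monotone schemes in Section 2,
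- we give the quantitative theorem on sums in Section 2.1, with a complete proof in Appendix A, and deduce the bound in Section 2.2,
- we apply it to the usual discretisations and obtain a polynomial sample complexity in Section 3.

## 2. Theoretical Background and Main Result

We first fix the assumptions. The action sets $\mathcal A,\mathcal B$ are compact metric spaces. The functions $\mu,\sigma,f,g$ are continuous, bounded by $L$, and $L$-Lipschitz in $x$, with the Frobenius norm for $\sigma$. No lower bound on $\sigma\sigma^\top$ is imposed. Coefficients that are Lipschitz in time are covered by adding time to the state.

For a continuous payoff $\omega(a,b)$, let $\operatorname{val}\omega$ denote one of $\max_a\min_b\omega$, $\min_b\max_a\omega$, or the value in mixed strategies. In each case,

$$
\operatorname{val}\omega-\operatorname{val}\omega'\le\sup(\omega-\omega'),\qquad \operatorname{val}(k+h\omega)=k+h\operatorname{val}\omega \tag{3}
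$$

for $k\in\mathbb R$ and $h>0$. The associated *Isaacs equation* is

$$
\begin{gathered}
\partial_tV+\mathcal H(x,\nabla V,\nabla^2V)=0,\qquad V(T,\cdot)=g,\\
\mathcal H(x,p,X)=\operatorname{val}\big[\tfrac12\operatorname{tr}(\sigma\sigma^\top X)+\mu\cdot p+f\big].
\end{gathered}\tag{4}
$$

We use the following known facts; see Fleming & Souganidis (1989), and Buckdahn et al. (2014) for mixed strategies. Equation (4) has a unique bounded, uniformly continuous viscosity solution $V$. It is the lower, upper or mixed value of (1), according to the choice of $\operatorname{val}$, and it satisfies

$$
|V|\le C,\qquad |V(t,x)-V(s,y)|\le C\big(|x-y|+|t-s|^{1/2}\big), \tag{5}
$$

with $C$ depending only on $d,L,T$. Being a viscosity solution means that, for smooth $\varphi$, we have $\partial_t\varphi+\mathcal H(x,\nabla\varphi,\nabla^2\varphi)\ge0$ at local maxima of $V-\varphi$ in $[0,T)\times\mathbb R^d$, and the reverse inequality at local minima. Points with $t=0$ are included by the standard perturbation of $\varphi$ by a small multiple of $1/t$.

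Let $T/h$ be an integer. A *monotone scheme* with constant $K$ is a map $S$ from bounded Lipschitz functions to bounded Lipschitz functions such that

$$
\varphi\le\psi+k\quad\Longrightarrow\quad S\varphi\le S\psi+k\qquad(k\in\mathbb R), \tag{6}
$$

and, for all $\varphi\in C_b^3$,

$$
\big\|S\varphi-\varphi-h\mathcal H(\cdot,\nabla\varphi,\nabla^2\varphi)\big\|_\infty\le Kh^{3/2}\Big(1+\sum_{j=1}^3\|\nabla^j\varphi\|_\infty\Big). \tag{7}
$$

Its value function is $V_h(T-jh,\cdot)=S^jg$. The recursion (2) is an example. Our main result is the following.

**Theorem 2.1.** *There is a universal constant $c>0$, and for each $d$ an exponent $\alpha\ge c/d^5$, such that every monotone scheme satisfies*

$$
\sup_{t\in\{0,h,\dots,T\}}\ \sup_{x\in\mathbb R^d}\ |V_h(t,x)-V(t,x)|\le Ch^\alpha,
$$

*where $C$ depends only on $d,L,T$ and $K$.*

**Remark 2.2 (The exponent).** The exponent does not depend on the coefficients or the action sets. In particular, it does not deteriorate as the noise degenerates. We do not claim that it is optimal, and larger exponents are known for one player.

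The rest of this section presents the main tool and then proves Theorem 2.1.

### 2.1. A Quantitative Theorem on Sums

We write $z=(x,y)\in\mathbb R^m\times\mathbb R^m$, denote closed Euclidean balls by $\mathbb B(z,R)$, and denote the blocks of a symmetric matrix $H$ by $H_{xx},H_{xy},H_{yy}$. For $F:\mathbb R^{2m}\to\mathbb R$, we say that

- $F$ has *coupling* $A$ if $F(x,y)=F^1(x)+F^2(y)+x^\top Ay$ for some functions $F^1,F^2$;
- $F$ is *$M$-semiconcave* if $F-\frac M2|z|^2$ is concave;
- $H$ *supports* $F$ at $z$ on a neighbourhood $U$ if some quadratic polynomial $P$ with Hessian $H$ satisfies $P\le F$ on $U$ and $P(z)=F(z)$.

If $H$ supports $F$, so does every $H'\preceq H$. If $F$ is also $M$-semiconcave, then $\nabla P(z)$ is its only supergradient at $z$, and so

$$
F(z+v)\le F(z)+\nabla P(z)\cdot v+\tfrac M2|v|^2\quad\text{for all }v,\qquad H\preceq MI. \tag{8}
$$

**Proposition 2.3 (Quantitative theorem on sums).** *There is an exponent $N$, at most a universal constant times $m^5$, with the following property. Let $F$ be $M$-semiconcave with coupling $A$, and suppose that $z_0$ minimises $F$ over $\mathbb B(z_0,R)$. Then for every $\theta\in(0,\frac12]$ there are a ball $\mathbb B(z,\theta^NR)\subset\mathbb B(z_0,R)$ and a matrix $H$ supporting $F$ at $z$ on that ball, such that*

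$$
H_{xy}=A,\qquad H\succeq-\theta MI.
$$

**Remark 2.4.** Take $F(x,y)=v(y)-u(x)+\Psi(x,y)$ with $\Psi$ quadratic. Then $\nabla^2\Psi-H$ is block diagonal and at most $\nabla^2\Psi+\theta MI$. Its blocks give separate test functions for $u$ and $v$, as in the classical theorem. The new conclusion is the radius $\theta^NR$.

*Proof sketch (Proposition 2.3).* The complete proof is in Appendix A. We maintain a supporting Hessian $H+G$ on an ellipsoid of shape $G\succ0$. The matrix $H$ is the candidate answer, and $G$ is spare curvature. Unless we can finish at once, one of three moves is available.

1. If $G_{xy}$ is close to the residual coupling $A-H_{xy}$, we transfer a rank-one part of $G$ to $H$. This reduces $|\det(A-H_{xy})|$ by a constant factor.
2. If two nearby contact points have very different slopes, we find additional curvature. This increases $\det G$ by a constant factor.
3. Otherwise, contact points are spread through the ellipsoid, while the coupling forces them to form a thin set. We pass to a smaller ellipsoid in which their density is lower.

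Each move shrinks the scale by a bounded factor. The two determinants and the density can change only by powers of $\theta$, so after $O(\log(1/\theta))$ moves the residual coupling is nearly singular. We then minimise out one coordinate of $x$ and one of $y$, and use induction on $m$. ∎

### 2.2. Doubling of Variables

*Proof of Theorem 2.1.* Constants $C$ depend only on $d,L,T,K$. Write $u=V$ and $v=V_h$. We bound $u-v$ from above. The other bound follows by the same argument applied to $-u$, $-v$, the scheme $\varphi\mapsto-S(-\varphi)$ and the operation $\omega\mapsto-\operatorname{val}(-\omega)$, with rewards $-f,-g$.

**Terminal layer.** Let $g_\eta$ be a mollification of $g$ at scale $\eta=\sqrt{jh}$, where $1\le j\le T/h$. Then $\|g-g_\eta\|_\infty\le L\eta$ and $\|\nabla^kg_\eta\|_\infty\le C\eta^{1-k}$ for $k=1,2,3$. Since $\sqrt h\le\eta\le\sqrt T$, (7) gives $\|Sg_\eta-g_\eta\|_\infty\le Ch/\eta$. By (6), $S$ is nonexpansive, so $\|S^jg-g\|_\infty\le2L\eta+Cjh/\eta$. That is,

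$$
\|v(t,\cdot)-g\|_\infty\le C\sqrt{T-t}. \tag{9}
$$

In particular $|v|\le C$.

**Penalisation.** Let $N$ be the exponent of Proposition 2.3 for $m=d+1$, and set

$$
\alpha=\frac1{30N+32},\qquad\varepsilon=h^\alpha.
$$

Let $\Lambda\ge8$ be a constant to be chosen; the constants $C$ will not depend on it. We may assume $\Lambda\varepsilon\le1$, since otherwise $u-v\le C\Lambda\varepsilon$.

Write $\mathbf x=(t,x)$, $\mathbf y=(s,y)$ and $Q(t,x)=|x|^2/\varepsilon+t^2/\varepsilon^3$. On $\mathbb R^{d+1}$ define

$$
u^+(\mathbf x)=\max_{\bar{\mathbf x}}\{u(\bar{\mathbf x})-Q(\mathbf x-\bar{\mathbf x})\},\qquad v^-(\mathbf y)=\min_{\bar{\mathbf y}}\{v(\bar{\mathbf y})+Q(\mathbf y-\bar{\mathbf y})\},
$$

where $\bar{\mathbf x}=(\bar t,\bar x)$ and $\bar{\mathbf y}=(\bar s,\bar y)$ range over the domains of $u$ and $v$. Fix a point $\mathbf x_*=(t_*,x_*)$ in the domain of $v$, and put

$$
\Psi(\mathbf x,\mathbf y)=Q(\mathbf x-\mathbf y)+\varepsilon^2|x-x_*|^2+\Lambda\varepsilon(T-t),\qquad F=v^-(\mathbf y)-u^+(\mathbf x)+\Psi .
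$$

The function $F$ is coercive, has the same coupling as $\Psi$, and is $M$-semiconcave with $M=8\varepsilon^{-3}$. Apply Proposition 2.3 at a global minimiser $z_0$, with $R=\theta=\varepsilon/M$. We obtain a point $z=(\mathbf x,\mathbf y)$ and a quadratic $P$ with the same coupling as $\Psi$, such that $\nabla^2P\succeq-\varepsilon I$ and $P$ touches $F$ from below at $z$ on a ball of radius

$$
\delta=(\varepsilon^4/8)^{N+1}\ge\varepsilon^{5N+5}.
$$

By the choice of $\alpha$,

$$
\sqrt h\le\varepsilon\delta^3,\qquad h\le\delta/2,\qquad M\delta\le\varepsilon. \tag{10}
$$

Inequality (8) at $z_0$ gives $F(z)\le\min F+MR^2/2$. At $z$ it gives $\min F\le F(z)-|\nabla P(z)|^2/(2M)$. Hence

$$
F(z)\le\min F+\varepsilon,\qquad|\nabla P(z)|\le\varepsilon. \tag{11}
$$

**Distances.** Let $\bar{\mathbf x},\bar{\mathbf y}$ attain $u^+(\mathbf x)$ and $v^-(\mathbf y)$. With $\Sigma=Q(\mathbf x-\bar{\mathbf x})+Q(\mathbf x-\mathbf y)+Q(\mathbf y-\bar{\mathbf y})$,

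$$
F(z)=v(\bar{\mathbf y})-u(\bar{\mathbf x})+\Sigma+\varepsilon^2|x-x_*|^2+\Lambda\varepsilon(T-t). \tag{12}
$$

Any two of $\mathbf x,\mathbf y,\bar{\mathbf x},\bar{\mathbf y}$ differ by at most $\sqrt{3\varepsilon\Sigma}$ in space and $\varepsilon\sqrt{3\varepsilon\Sigma}$ in time. From $F(z)\le F(\mathbf x_*,\mathbf x_*)+\varepsilon\le C$ we get $\Sigma+\varepsilon^2|x-x_*|^2\le C$. From $F(z)\le F(\bar{\mathbf y},\bar{\mathbf y})+\varepsilon$ and (5) we then get

$$
\begin{aligned}
\Sigma&\le\varepsilon+u(\bar{\mathbf x})-u(\bar{\mathbf y})+\varepsilon^2\big(|\bar y-x_*|^2-|x-x_*|^2\big)+\Lambda\varepsilon(t-\bar s)\\
&\le\varepsilon+C(\varepsilon\Sigma)^{1/2}+C\varepsilon^{3/4}\Sigma^{1/4}.
\end{aligned}
$$

Thus $\Sigma\le C\varepsilon$. The four points are within $C\varepsilon$ of each other in space, and within $C\varepsilon^2$ in time.

**Separate test functions.** The quadratic $\Psi-P$ has zero coupling, so it equals $\varphi(\mathbf x')-\psi(\mathbf y')$ for quadratics $\varphi,\psi$. Their Hessians have norm at most $2M$. Since $\Psi-P$ touches $u^+-v^-$ from above at $z$, we have for $|\mathbf w|\le\delta$

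$$
\begin{aligned}
u(\bar{\mathbf x}+\mathbf w)-u(\bar{\mathbf x})&\le u^+(\mathbf x+\mathbf w)-u^+(\mathbf x)\le\varphi(\mathbf x+\mathbf w)-\varphi(\mathbf x),\\
v(\bar{\mathbf y}+\mathbf w)-v(\bar{\mathbf y})&\ge v^-(\mathbf y+\mathbf w)-v^-(\mathbf y)\ge\psi(\mathbf y+\mathbf w)-\psi(\mathbf y),
\end{aligned}\tag{13}
$$

whenever the left-hand sides are defined. Write $(\tau,p)=\nabla\varphi(\mathbf x)$ and $(\tau',q)=\nabla\psi(\mathbf y)$, and let $X,Y$ be the spatial Hessians of $\varphi,\psi$. Differentiating $\Psi-P$ and using (11) gives

$$
\tau'-\tau\ge(\Lambda-2)\varepsilon,\qquad|\tau'|\le C/\varepsilon,\qquad|p|\le C,\qquad|p-q|\le C\varepsilon, \tag{14}
$$

as well as

$$
\xi^\top X\xi-\eta^\top Y\eta\le\tfrac2\varepsilon|\xi-\eta|^2+3\varepsilon\big(|\xi|^2+|\eta|^2\big)\qquad(\xi,\eta\in\mathbb R^d).
$$

Apply the last inequality to corresponding columns of $\sigma(\bar x,a,b)$ and $\sigma(\bar y,a,b)$, and sum. With $|\bar x-\bar y|\le C\varepsilon$, (14) and (3), this yields

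$$
\mathcal H(\bar x,p,X)-\mathcal H(\bar y,q,Y)\le C\varepsilon. \tag{15}
$$

**The two equations.** Suppose that $\bar t<T$ and $\bar s<T$. The first line of (13) and the viscosity inequality give

$$
\tau+\mathcal H(\bar x,p,X)\ge0. \tag{16}
$$

By the second line of (13), the quadratic

$$
\psi_h(y')=v(\bar{\mathbf y})+\psi\big(\mathbf y+(h,y'-\bar y)\big)-\psi(\mathbf y)
$$

lies below $v(\bar s+h,\cdot)$ on $\mathbb B(\bar y,\delta/2)$. On this ball, (10) and (14) bound $\psi_h$ and its gradient by $C$, and its Hessian by $C/\delta$.

Take a smooth cutoff $0\le\chi\le1$ supported in this ball and equal to one on $\mathbb B(\bar y,\delta/4)$. The function $\chi\psi_h-(1-\chi)\|v\|_\infty$ lies below $v(\bar s+h,\cdot)$ everywhere, and its first three derivatives are bounded by $C\delta^{-3}$. By (6) and (7),

$$
v(\bar{\mathbf y})\ge\psi_h(\bar y)+h\mathcal H\big(\bar y,\nabla\psi_h(\bar y),Y\big)-Ch^{3/2}\delta^{-3}.
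$$

Here $\psi_h(\bar y)\ge v(\bar{\mathbf y})+\tau'h-Mh^2$ and $|\nabla\psi_h(\bar y)-q|\le2Mh$. Dividing by $h$ and using (10), we find

$$
\tau'+\mathcal H(\bar y,q,Y)\le C\varepsilon. \tag{17}
$$

Together, (14)–(17) give $\Lambda-2\le C_1$ for a constant $C_1$ independent of $\Lambda$. We choose $\Lambda=C_1+8$, which makes this impossible.

Consequently $\bar t=T$ or $\bar s=T$, and both are at least $T-C\varepsilon^2$. By (5) and (9), $u(\bar{\mathbf x})-v(\bar{\mathbf y})\le C\varepsilon$, so (12) gives $F(z)\ge-C\varepsilon$. On the other hand, (11) gives $F(z)\le\varepsilon+v(\mathbf x_*)-u(\mathbf x_*)+\Lambda T\varepsilon$. Therefore $u(\mathbf x_*)-v(\mathbf x_*)\le(C+\Lambda T)h^\alpha$. ∎

## 3. On the Choice of Scheme

Theorem 2.1 uses only (6) and (7), so it covers several models of discrete-time play. We list them in Section 3.1 and draw a consequence for learning in Section 3.2.

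### 3.1. Summary of Choices

**Euler game:** $S\varphi(x)=\operatorname{val}\big[hf+\mathbb E\varphi(x+h\mu+\sqrt h\,\sigma\xi)\big]$. The noise $\xi$ may be any centred vector with identity covariance and finite third moment.

**Action repeat:** $S\varphi(x)=\operatorname{val}\mathbb E\big[\int_0^hf\,\mathrm dt+\varphi(X_h)\big]$, where $X$ solves (1) from $x$ with both actions held fixed.

**Fast opponent:** $S\varphi(x)=\sup_a\inf_{(b_t)}\mathbb E\big[\int_0^hf\,\mathrm dt+\varphi(X_h)\big]$. The agent holds $a$ fixed, while the opponent uses any progressively measurable control. Here $\operatorname{val}=\max_a\min_b$.

**Lemma 3.1.** *Each of these is a monotone scheme, with $K$ depending only on $d,L,T$ and, for the Euler game, on $\mathbb E|\xi|^3$.*

*Proof.* Property (6) is immediate. Two states driven by the same noise and actions from $x$ and $y$ are within $C|x-y|$ in mean after one step, so $S$ preserves bounded Lipschitz functions.

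For the Euler game, (7) follows from Taylor's theorem and (3). For the other two, let $\omega(x,a,b)=\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2\varphi)+\mu\cdot\nabla\varphi+f$. By Itô's formula,

$$
\mathbb E\Big[\int_0^hf\,\mathrm dt+\varphi(X_h)\Big]=\varphi(x)+\mathbb E\int_0^h\omega(X_t,a,b_t)\,\mathrm dt .
$$

The Lipschitz constant of $\omega$ in $x$ is at most $C(1+\sum_{j=1}^3\|\nabla^j\varphi\|_\infty)$, and $\mathbb E|X_t-x|\le C\sqrt h$. Replacing $X_t$ by $x$ therefore costs at most the right-hand side of (7). After this replacement, optimising over the actions gives $\varphi(x)+h\mathcal H$. ∎

The last scheme shows that an agent who acts only every $h$ units of time gives up at most $Ch^\alpha$ of the lower value, however quickly the opponent reacts.

### 3.2. Learning the Value from a Simulator

Suppose that the action sets are finite and $g$ is known. Given $(x,a,b,h)$, a simulator returns an independent sample of $X_h$ and of the reward collected on $[0,h]$, with both actions held fixed.

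**Corollary 3.2.** *For $x_0\in\mathbb R^d$ and $\varepsilon,\eta\in(0,\frac12)$, the value $V(0,x_0)$ can be estimated to accuracy $\varepsilon$, with probability at least $1-\eta$, from*

$$
C\,|\mathcal A||\mathcal B|\;\varepsilon^{-c'd^6}\log\big(|\mathcal A||\mathcal B|/\eta\big)
$$

*simulator calls. Here $c'$ is universal and $C$ depends only on $d,L,T$.*

*Proof.* Modify the action-repeat scheme in two ways. Project the displacement $X_h-x$ onto the unit ball, and replace $\varphi$ by its multilinear interpolant on $x_0+h\mathbb Z^d$. The additional errors are at most $\|\nabla\varphi\|_\infty\mathbb E|X_h-x|^3$ and $Ch^2\|\nabla^2\varphi\|_\infty$, so the result is still a monotone scheme. By Theorem 2.1, its error is at most $\varepsilon/2$ for some $h$ of order $\varepsilon^{1/\alpha}$.

Computing $V_h(0,x_0)$ involves at most $(C/h^2)^d$ grid points at each of $T/h$ times. Run the backward recursion on these points, replacing each expectation by an average of $\lceil C(\varepsilon h)^{-2}\log(C|\mathcal A||\mathcal B|/(h\eta))\rceil$ fresh samples. All sampled payoffs are bounded by $L(1+T)$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ every average is within $\varepsilon h/(2T)$ of its conditional mean. By (3), these errors add up to at most $\varepsilon/2$. Counting the samples and using $\alpha\ge c/d^5$ gives the claim. ∎

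## 4. Conclusion

We have shown that time discretisations of zero-sum stochastic differential games converge at an algebraic rate, without convexity or ellipticity. The main ingredient, a theorem on sums with polynomial radius, makes no reference to an equation, so it may also be useful for other degenerate continuum limits. The best exponent remains open, including whether it has to decrease with the dimension.

## A. Proofs

Throughout this appendix, $n=2m$ and $c$ denotes universal constants. We identify vectors $\xi,\eta\in\mathbb R^m$ with elements of $\mathcal X=\mathbb R^m\times\{0\}$ and $\mathcal Y=\{0\}\times\mathbb R^m$ respectively. A function $F$ with coupling $A$ satisfies the *exchange identity*

$$
F(w+\xi+\eta)+F(w)-F(w+\xi)-F(w+\eta)=\xi^\top A\eta. \tag{18}
$$

Subtracting a quadratic with Hessian $H$ changes the coupling to $A-H_{xy}$.

### A.1. States and Potentials

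In Sections A.1–A.3, $F$ is $1$-semiconcave with coupling $A$, the point $z_0$ minimises $F$ over $\mathbb B(z_0,R)$, and $\kappa\in(0,\frac12]$. By (8), $0\le F(z_0+v)-F(z_0)\le|v|^2/2$ for $|v|\le R$. Then (18) gives $\|A\|\le1$.

Write $|v|_G^2=v^\top Gv$. A *state* consists of a point $z$, a number $\rho>0$, symmetric matrices $G\succ0$ and $H\succeq-\kappa I$, and a quadratic $P$ with Hessian $H+G$. We require that the *excess* $E=F-P$ satisfies

$$
E(z)=0,\qquad E\ge0\ \text{ on }\ \mathcal E=\{w:|w-z|_G\le\rho\}.
$$

By (8), $H+G\preceq I$, so $G\preceq2I$ in every state. We associate with a state the residual coupling $D=A-H_{xy}$, and

$$
\begin{gathered}
\Gamma=\{w\in\mathcal E:E(w)\le\rho^2\},\qquad
\Pi=\{\xi+\eta:\ \xi\in\mathcal X,\ \eta\in\mathcal Y,\ |\xi|_G\le\rho,\ |\eta|_G\le\rho\},\\
W=\frac{\operatorname{vol}(\Gamma+\Pi)}{\operatorname{vol}\mathbb B(0,\rho)}.
\end{gathered}
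$$

Thus $W$ measures the near-contact set $\Gamma$ after thickening it by the box $\Pi$. Since $z\in\Gamma$ and $\Pi\supset\mathbb B(0,\rho/2)$, every state satisfies

$$
\det G\le2^n,\qquad W\ge2^{-n}. \tag{19}
$$

The initial state has $z=z_0$, $\rho=\sqrt\kappa R$, $G=\kappa I$, $H=-\kappa I$ and $P\equiv F(z_0)$. For this state,

$$
|\det D|\le1,\qquad\det G=\kappa^n,\qquad W\le(3/\sqrt\kappa)^n. \tag{20}
$$

We mark a second state by primes. If $\mathcal E'\subset\mathcal E$, then $\mathcal E'-z'\subset\mathcal E-z$ by central symmetry, and hence $\Pi'\subset\Pi$. Therefore

$$
\mathcal E'\subset\mathcal E\ \text{ and }\ \Gamma'\subset\Gamma\quad\Longrightarrow\quad W'\le(\rho/\rho')^n\,W. \tag{21}
$$

### A.2. Improving a State

Fix

$$
\gamma=10^{-4}n^{-2},\qquad r=\gamma^{4n}.
$$

**Lemma A.1.** *Consider a state in which $D$ is invertible. Either there is a matrix $J$ with $0\preceq J\preceq G$ and $J_{xy}=D$, or there is a new state with $\mathcal E'\subset\mathcal E$ and $\rho'\ge r\rho/2$ that satisfies one of the following:*

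- *(I) $\ |\det D'|\le\frac34|\det D|$, $\ \det G'=\frac12\det G$, and $\ W'\le2^nW$;*
- *(II) $\ D'=D$, $\ \det G'\ge e^{1/400}\det G$, and $\ W'\le r^{-n}W$;*
- *(III) $\ D'=D$, $\ \det G'\ge e^{-2n\gamma}\det G$, and $\ W'\le r^{1/2}W$.*

*Proof.* The excess has coupling $D-G_{xy}$. We distinguish cases according to

$$
\Delta=\big\|G_{xx}^{-1/2}(D-G_{xy})\,G_{yy}^{-1/2}\big\|.
$$

**Case $\Delta\le1/3$.** Change coordinates linearly in $x$ and in $y$ so that $G_{xx}=G_{yy}=I$. This preserves matrix inequalities and ratios of determinants. If $\|D\|\le2/3$, then

$$
J=\begin{pmatrix}\frac23I&D\\D^\top&\frac23I\end{pmatrix}
$$

is positive semidefinite. So is $G-J$, whose diagonal blocks are $\frac13I$ and whose off-diagonal block has norm $\Delta$. This is the first alternative.

Otherwise, choose unit vectors with $D\eta=\|D\|\xi$, and let $\nu=G(\xi,0)=(\xi,G_{xy}^\top\xi)$. Then $\nu^\top G^{-1}\nu=1$. Keep $z$ and $P$, and set

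$$
H'=H+\tfrac12\nu\nu^\top,\qquad G'=G-\tfrac12\nu\nu^\top,\qquad\rho'=\rho/2.
$$

We have $G'\succeq G/2$ and $\det G'=\frac12\det G$. It follows that $\mathcal E'\subset\mathcal E$ and $\Gamma'\subset\Gamma$, so (21) gives $W'\le2^nW$. Moreover $D'=D-\frac12\xi\xi^\top G_{xy}$, and

$$
\frac{\det D'}{\det D}=1-\frac12\,\xi^\top G_{xy}D^{-1}\xi=\frac12+\frac{\xi^\top(D-G_{xy})\eta}{2\|D\|}\in\Big[\frac14,\frac34\Big].
$$

This proves (I).

**Case $\Delta>1/3$: normalisation.** Replace $E$ by $w\mapsto\rho^{-2}E(z+\rho G^{-1/2}w)$. We may then take $z=0$, $\rho=1$ and $G=I$, so that $\mathcal E$ is the unit ball. The ratios $\rho'/\rho$, $\det G'/\det G$ and $W'/W$ are unaffected. We keep the names $\mathcal X,\mathcal Y$ for the transformed subspaces, which need not be orthogonal. Identity (18) holds for $E$, with a bilinear form of norm $\Delta$ on $\mathcal X\times\mathcal Y$ as its right-hand side. From now on $H$, and hence $D$, is left unchanged.

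For $|p|\le\gamma/8$, let $z_p$ minimise $E(w)+\frac\gamma2|w|^2-p\cdot w$ over the unit ball. Let $E_p$ be this function minus its minimum. The minimum is at most zero and $E\ge0$, so

$$
|z_p|\le\tfrac14,\qquad E_p(z_p)=0,\qquad E_p\ge0\ \text{ and }\ E\le E_p+\gamma\ \text{ on }\mathcal E. \tag{22}
$$

The difference $E_p-E_q$ is affine with gradient $q-p$. It is nonnegative at $z_q$ and nonpositive at $z_p$. Hence

$$
(q-p)\cdot(w-z_q)\le E_p(w)-E_q(w)\le(q-p)\cdot(w-z_p). \tag{23}
$$

We ask whether

$$
40\,|p-q|\le\max\{|z_p-z_q|,\ r\}\qquad\text{for all }p,q\in\mathbb B(0,\gamma/8). \tag{24}
$$

**If (24) fails, we obtain (II).** Take a violating pair, and put $\ell=40|p-q|$ and $e=(q-p)/|q-p|$. Then $\max\{|z_p-z_q|,r\}<\ell\le10\gamma$. Writing $s=e\cdot v$, we obtain from (22) and (23) that

$$
E_p(z_p+v)\ge\frac\ell{40}\max\{s-\ell,0\}\qquad\text{for }|v|\le\tfrac12.
$$

On the set $U=\{v:|v|\le\frac12,\ -3\ell\le s\le5\ell\}$, consider

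$$
\Theta(v)=E_p(z_p+v)-\frac{(s+2\ell)^2}{640}+\frac\gamma2|v|^2.
$$

We have $\Theta(0)=-4\ell^2/640$. Near the boundary of $U$, the function is larger:

- if $s\le-\ell$, then $\Theta\ge-\ell^2/640$;
- if $s\ge3\ell$, then $\Theta\ge0$, because $16\ell(s-\ell)\ge(s+2\ell)^2$ on $[3\ell,5\ell]$;
- if $|v|\ge\frac14$, then $\Theta\ge\gamma/32-49\ell^2/640\ge0$.

A minimiser $v_*$ of $\Theta$ over $U$ therefore satisfies $\mathbb B(v_*,2r)\subset U$. Define the new state by

$$
z'=z_p+v_*,\qquad E'(z_p+v)=\Theta(v)-\Theta(v_*),\qquad G'=(1-2\gamma)I+\frac{ee^\top}{320},\qquad\rho'=r.
$$

This is a state, since $E-E'$ is a quadratic with Hessian $G'-I$, and $\mathcal E'\subset\mathbb B(z',2r)\subset z_p+U\subset\mathcal E$.

On $\Gamma'$ we have $\Theta\le r^2$, and so $E\le r^2+\ell^2+\gamma\le1$ by (22). Thus $\Gamma'\subset\Gamma$, and (21) gives $W'\le r^{-n}W$. Finally,

$$
\log\det G'\ge\log\big(1+\tfrac1{320}\big)-4n\gamma\ge\tfrac1{400}.
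$$

**If (24) holds, we obtain (III).** Let $\mathcal P$ be a maximal subset of $\mathbb B(0,\gamma/8)$ with pairwise distances greater than $r/6$. Comparing volumes gives $|\mathcal P|\ge(\gamma/(2r))^n$. By (24), the points $z_p$, $p\in\mathcal P$, are more than $6r$ apart.

Each $p\in\mathcal P$ defines a candidate state

$$
z'=z_p,\qquad E'=E_p,\qquad G'=(1-\gamma)I,\qquad\rho'=r\sqrt{1-\gamma}.
$$

Its ellipsoid is $\mathbb B(z_p,r)\subset\mathcal E$, its box is $r\Pi$, and $\det G'\ge e^{-2n\gamma}$. Denote its near-contact set by $\Gamma_p$. On this set $E_p\le r^2$, so $\Gamma_p\subset\Gamma$ by (22). The sets $\Gamma_p+r\Pi\subset\mathbb B(z_p,3r)$ are pairwise disjoint. Let $Z$ be their union; we show that it has small volume.

All the functions $E_p$ satisfy (18) with the same bilinear form $\beta$, and $\|\beta\|\ge\Delta-\gamma\ge\frac14$. Choose unit vectors $\xi\in\mathcal X$ and $\eta\in\mathcal Y$ with $\beta(\xi,\eta)=\|\beta\|$, and let $\zeta=\xi+\eta\in\Pi$. We claim that

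$$
Z\cap(Z+t\zeta)=\varnothing\qquad\text{for }20r\le t\le\tfrac14. \tag{25}
$$

Suppose not. Then there are $p,q\in\mathcal P$, $w\in\Gamma_p$ and $w'\in\Gamma_q$ such that $w'=w+\xi'+\eta'$, where $\xi'\in\mathcal X$ and $\eta'\in\mathcal Y$ satisfy

$$
|\xi'-t\xi|\le2r\le t/10,\qquad|\eta'-t\eta|\le2r\le t/10.
$$

Hence $\beta(\xi',\eta')\ge0.79\,\|\beta\|t^2\ge t^2/6$. The points $w+\xi'$ and $w+\eta'$ lie in the unit ball, where $E_p\ge0$. The exchange identity thus gives

$$
E_p(w')\ge\beta(\xi',\eta')-E_p(w)\ge t^2/6-r^2.
$$

On the other hand, $|w'-w|\le2.2t$, so both $|w'-z_p|$ and $|z_p-z_q|$ are at most $2.3t$. By (23) and (24),

$$
E_p(w')\le E_q(w')+|q-p|\,|w'-z_p|\le r^2+(2.3t)^2/40.
$$

Since $2r^2\le t^2/200$, the two bounds imply $1/6\le0.14$. This contradiction proves (25).

By (25), the translates $Z+20jr\zeta$, for integers $0\le j\le1/(80r)$, are pairwise disjoint. They all lie in $\Gamma+(r+\frac14)\Pi\subset\Gamma+\Pi$. Therefore $\operatorname{vol}Z\le80r\operatorname{vol}(\Gamma+\Pi)$. Select the candidate for which $\Gamma_p+r\Pi$ has the least volume. For it,

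$$
\frac{W'}W\le\frac{80r}{|\mathcal P|\,(\rho')^n}\le80r\Big(\frac3\gamma\Big)^n\le r^{1/2},
$$

where the last step uses $r=\gamma^{4n}$ and $80\cdot3^n\le\gamma^{-n}$. ∎

### A.3. Making the Coupling Singular

**Lemma A.2.** *There are a ball $\mathbb B(z,\delta)\subset\mathbb B(z_0,R)$ with $\delta\ge\kappa^{cn^3\log n}R$, and a matrix $\tilde H\succeq-3\kappa I$ supporting $F$ at $z$ on that ball, such that $A-\tilde H_{xy}$ is singular.*

*Proof.* Starting from the initial state, apply Lemma A.1 repeatedly. Stop when $|\det D|\le\kappa^m$, or when the lemma returns a matrix $J$. Let $\lambda=\log(1/\kappa)\ge\log2$, and let $N_1,N_2,N_3$ count the moves of the three types up to any given stage.

Only moves of type (I) change $D$. By (20) and the stopping rule, $N_1\le cn\lambda$. Following $\det G$ and using (19) and (20) gives

$$
\frac{N_2}{400}\le n\log\frac2\kappa+N_1\log2+2n\gamma N_3.
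$$

Following $W$ in the same way gives

$$
2^{-n}\le\Big(\frac3{\sqrt\kappa}\Big)^n\,2^{nN_1}\,r^{-nN_2+N_3/2}.
$$

Since $\log(1/r)\ge4n$, the second inequality implies $N_3\le2nN_2+cn\lambda$. Substituting this into the first, and using $1600n^2\gamma=0.16$, we obtain $N_2\le cn\lambda+0.16N_2$. Hence $N_2\le cn\lambda$ and $N_3\le cn^2\lambda$.

The procedure therefore stops after at most $cn^2\lambda$ moves. As $\log(2/r)\le cn\log n$, the final state has

$$
\delta:=\rho/2\ge\tfrac12\sqrt\kappa\,(r/2)^{cn^2\lambda}R\ge\kappa^{cn^3\log n}R .
$$

Moreover $\mathbb B(z,\delta)\subset\mathcal E\subset\mathbb B(z_0,R)$.

If the lemma returned $J$, take $\tilde H=H+J$, so that $A-\tilde H_{xy}=0$. Otherwise, the smallest singular value $s$ of $D$ is at most $\kappa$. Choose Euclidean unit vectors with $D\eta=s\xi$, and take

$$
\tilde H=H-s\,(\xi,-\eta)(\xi,-\eta)^\top .
$$

Then $A-\tilde H_{xy}=D-s\xi\eta^\top$ annihilates $\eta$. In both cases $-3\kappa I\preceq\tilde H\preceq H+G$, so $\tilde H$ supports $F$ at $z$ on $\mathcal E$. ∎

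### A.4. Proof of Proposition 2.3

Dividing $F$ by $2M$, we may assume $M=\frac12$. Put $\kappa=\theta/(6m)$, and let $\varrho=\kappa^{cn^3\log n}$ be the ratio of radii in Lemma A.2. This ratio is also valid in all lower dimensions. We prove the following for $k=1,\dots,m$.

*Claim. Let $F$ on $\mathbb R^k\times\mathbb R^k$ be $(1-3(k-1)\kappa)$-semiconcave with coupling $A$, and let $z_0$ minimise it over $\mathbb B(z_0,R)$. Then some $H\succeq-3k\kappa I$ with $H_{xy}=A$ supports $F$ at a point $z$ on a ball $\mathbb B(z,\delta)\subset\mathbb B(z_0,R)$, where $\delta\ge(\kappa\varrho/4)^kR$.*

For $k=1$ this is Lemma A.2, since a singular $1\times1$ matrix is zero.

Let $k\ge2$. Apply Lemma A.2, subtract the supporting quadratic with Hessian $\tilde H$, and move the touching point to the origin. The resulting function $F_1$ is $(1-3(k-2)\kappa)$-semiconcave, vanishes at $0$, and is nonnegative on $\mathbb B(0,R_1)$, where $R_1=\varrho R$. Its coupling is singular. After orthogonal changes of coordinates in $x$ and in $y$, the first row and the first column of the coupling vanish.

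Write $w=(w_1,w')$, where $w_1=(x_1,y_1)$ and $w'$ collects the remaining coordinates. Define

$$
F_2(w')=\min_{|x_1|,\,|y_1|\le R_1/2}\Big\{F_1(w_1,w')+\frac\kappa2|w_1|^2\Big\}.
$$

The minimisations over $x_1$ and $y_1$ separate, so $F_2$ has as its coupling the remaining $(k-1)\times(k-1)$ block. As an infimum of $(1-3(k-2)\kappa)$-semiconcave functions, it is semiconcave with the same constant. It vanishes at $0$ and is nonnegative on $\mathbb B(0,R_1/2)$.

Apply the induction hypothesis to $F_2$ on $\mathbb B(0,R_2)$, where $R_2=\kappa R_1/4$. This gives a matrix $H'$ supporting $F_2$ at a point $z'$ on a ball $\mathbb B(z',\delta)\subset\mathbb B(0,R_2)$, with $\delta\ge(\kappa\varrho/4)^kR$. Let $z_1$ attain the minimum defining $F_2(z')$, and put $z=(z_1,z')$. Since $F_1(z)\ge0$, (8) gives

$$
\frac\kappa2|z_1|^2\le F_2(z')\le\frac12R_2^2.
$$

Thus $|z_1|\le R_1/4$. As $\delta\le R_2\le R_1/4$, the ball $\mathbb B(z,\delta)$ lies in $\mathbb B(0,R_1)$, and $|x_1|,|y_1|\le R_1/2$ on it. On this ball,

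$$
F_1(w)\ge F_2(w')-\frac\kappa2|w_1|^2,
$$

with equality at $z$. Hence $(-\kappa I_2)\oplus H'$ supports $F_1$ there, and its off-diagonal block is exactly the coupling of $F_1$. Adding back $\tilde H$ gives a supporting matrix $H$ for $F$ with $H_{xy}=A$ and $H\succeq-3\kappa I-3(k-1)\kappa I$. This proves the claim.

The claim applies with $k=m$, because $\frac12\le1-3(m-1)\kappa$. It gives $H\succeq-3m\kappa I=-\theta MI$. Finally, $\theta\le\frac12$ implies $\kappa\ge\theta^{c\log(2m)}$, and so

$$
(\kappa\varrho/4)^m\ge\theta^{\,cm^4\log^2(2m)}\ge\theta^{\,cm^5}.
$$

Shrinking the ball to radius $\theta^NR$, with $N=cm^5$, completes the proof. ∎

## B. Related Work

For deterministic games, rates for monotone schemes go back to Crandall & Lions (1984). Doubling of variables suffices there, because no Hessians have to be separated. For controlled diffusions with one player, Krylov (1999) obtained the order $1/6$ for piecewise constant policies, and Jakobsen et al. (2019) improved it to $1/4$. Barles & Jakobsen (2007) treat general monotone schemes. Discretisation estimates are an ingredient of recent learning guarantees for diffusions (Bayraktar et al., 2026; Bokanowski et al., 2026; Pham et al., 2026). All of these works concern a single controller.

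The closest results are those for uniformly elliptic nonconvex equations. Caffarelli & Souganidis (2008) proved the first algebraic rate, Turanova (2015) treated parabolic equations, and Krylov (2015) treated elliptic Isaacs equations with variable coefficients. The idea of testing a scheme with quadratics that touch on a ball of prescribed radius, which we use to obtain (17), is due to Caffarelli and Souganidis. They find such quadratics through elliptic regularity, whereas Proposition 2.3 supplies them for arbitrary semiconcave functions. For degenerate nonconvex equations, rates were known for one-dimensional stationary problems (Jakobsen, 2004) and for equations of obstacle type, such as games in which one player only chooses when to stop (Bonnans et al., 2006; Jakobsen, 2006).

The penalisation and the convolutions in Section 2.2 follow the standard comparison argument (Crandall et al., 1992). The classical theorem on sums relies on the maximum principle of Jensen (1988) and on Alexandrov's theorem; Appendix A uses neither. Several of its elementary devices have well-known antecedents. Sliding paraboloids appear in Savin (2007), renormalisation by ellipsoids in Caffarelli (1990), and log-determinant potentials in interior-point methods (Nesterov & Nemirovskii, 1994). The thinness in (25) is an approximate form of the observation of Minty (1962) that monotone sets lie in Lipschitz graphs.
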